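\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\setcopyright{none}

\begin{document}

\title{$(\ell,\delta)$-Diversity Without a Central Agency: A Composition Theorem with Optimal Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the anonymity that survives when an adversary links $t$ anonymized datasets. Rameshwar and Tandon showed that linkage degrades $(\ell,\delta)$-diversity only to $(\ell,t\delta)$-diversity, provided that a central agency knows the distribution of the records exactly and imposes one set of equivalence classes on all data owners. We remove the agency. In our mechanism, each owner builds its classes from its own samples, with no knowledge of the distribution, no communication, and no shared randomness. The linked datasets still obey $(\ell,t\delta)$-diversity, at every sample size at which the agency's mechanism can use more than one class. We then determine the cost in utility. Suppose that there are $M$ quasi-identifiers and that the agency could form $R$ contiguous classes. Given a comparable number of samples, our mechanism forms at least $(1-o(1))R/\log_2(M/R)$ classes, as $M/R\to\infty$. Finally, we show by a topological argument that for small $\delta$ this is optimal in the worst case, including the leading constant, however many samples the owners hold. Non-contiguous classes gain at most a factor of $3+o(1)$.
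\end{abstract}

\maketitle

\section{Introduction}
Hospitals and other holders of personal records often publish their tables after merging quasi-identifiers, such as age and postal code, into \emph{equivalence classes}. A table is $\ell$-diverse \cite{ldiv} if each class shows at least $\ell$ distinct sensitive values. This protection is fragile when a person appears in several tables. Ganta, Kasiviswanathan, and Smith \cite{ganta} showed that intersecting the values in that person's classes often leaves a single candidate. Table~\ref{tab:shift} shows that this can happen even if two owners hold identical records and merely place one class boundary differently.

\begin{table}[h]
\centering
\begin{tabular}{||c|c|c|c||}
\hline
Age & Disease & Class (owner 1) & Class (owner 2)\\
\hline\hline
31 & Asthma & 31--32 & 31--33\\
32 & Gout & 31--32 & 31--33\\
33 & Hepatitis & 33--35 & 31--33\\
34 & Migraine & 33--35 & 34--35\\
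35 & Anaemia & 33--35 & 34--35\\
\hline
\end{tabular}
\caption{Two $2$-diverse releases that together reveal the disease of the user aged 33}
\label{tab:shift}
\end{table}

The work closest to ours is that of Rameshwar and Tandon \cite{rt}. They defined $(\ell,\delta)$-diversity, which asks for $\ell$-diversity with probability $1-\delta$ over the sampling of records, and proved that $t$ datasets anonymized by their mechanism obey $(\ell,t\delta)$-diversity after linkage. Their mechanism avoids the situation of Table~\ref{tab:shift} by means of a central agency (CA), which knows the distribution and chooses the classes for everyone. They asked for a mechanism without a CA, and conjectured that dataset-dependent generalization can approximately preserve diversity under linkage. Earlier, Sattar et al.\ \cite{sattar} had proposed a probabilistic model, $(d,\alpha)$-linkability, for uncoordinated publishers. We are not aware of a previous generalization mechanism for such publishers with proven linkage and utility guarantees for arbitrary unknown distributions.

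In this work, we first show that the obvious approach, in which each owner runs the CA's algorithm on its empirical distribution, fails even with arbitrarily many samples. We then give a mechanism for which the composition theorem holds without a CA, with no loss in $\ell$ or in $t\delta$ (Theorem~\ref{thm:comp}). The owners need not agree on their classes. It is enough that all their partitions be coarsenings of one good partition, which none of them knows. Splitting along a hierarchy is a standard technique \cite{fung,mondrian}, and our last step is the union bound of \cite{rt}. What we add is a splitting rule that is monotone in the data and that continues below a node where a split is refused.

Next, we compare the number of classes with the number that the CA could form. Our mechanism loses at most a logarithmic factor (Theorem~\ref{thm:util}), and no mechanism of this kind loses less in the worst case (Theorem~\ref{thm:conv}). The idea of applying topology to an algorithm's output probabilities, viewed as continuous functions of the input distribution, is taken from work on list replicability \cite{cmy,dixon}. Those results bound the number of likely outputs. Here many different outputs can be compatible with one another, and a different construction is needed (Lemma~\ref{lem:top}).

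Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:plug} treats the empirical version of the CA's algorithm. Section~\ref{sec:mech} contains our mechanism and its guarantees, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:concl} lists some open questions.

\section{Notation and Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$, and $x^+=\max\{x,0\}$. The set of probability distributions on a finite set $V$ is $\Delta(V)$. A partition of an integer interval is \emph{contiguous} if its classes are intervals. It has a \emph{cut} at $c$ if it separates $c$ from $c+1$.

For a binomial random variable $X$ of mean $\lambda$, and $\tau>0$, the Chernoff bound states that
\begin{equation}
\label{eq:chernoff}
e^{-\lambda}(e\lambda/\tau)^{\tau}\ \geq\
\begin{cases}
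\Pr[X\geq\tau], & \text{if }\lambda\leq\tau,\\
\Pr[X\leq\tau], & \text{if }\lambda\geq\tau.
\end{cases}
\end{equation}

\subsection{Anonymity: Formal Definitions}
As in \cite[Sec.~4.3]{rt}, the quasi-identifiers are totally ordered, and we identify them with $[M]$. Sensitive values lie in a finite set $\cS$. Throughout, $\ell\geq2$, $N\geq2$, and $\delta\in(0,1)$.

Each of $t$ owners holds $N$ records drawn i.i.d.\ from a distribution $P$ on $[M]\times\cS$. Unless we say that the datasets are independent, their joint law is arbitrary, so they may share any number of users. For $A\subseteq[M]$, let $P(A,s)=\sum_{q\in A}P(q,s)$, and let $n_j(A,s)$ be the number of records of owner $j$ in $A\times\{s\}$. Let $p_i$ be the $i^{\text{th}}$-largest of the numbers $P([M],s)$.

Owner $j$ releases a partition $\Pi_j$ of $[M]$ and the counts $n_j(A,s)$, $A\in\Pi_j$. If $\Pi_j(q)$ denotes the class containing $q$, the values that survive linkage at $q$ are
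\[
\cL(q):=\{s:\ n_j(\Pi_j(q),s)>0\text{ for all }j\in[t]\}.
\]

\begin{definition}[\cite{rt}]
The post-linkage dataset obeys $(\ell,\delta')$-diversity if
$\Pr\left[\,|\cL(q)|\geq\ell\text{ for all }q\in[M]\,\right]\geq1-\delta'$.
\end{definition}

This is the form in which the guarantee is proved in \cite[Thm.~4.5]{rt}. In particular, an empty $\cL(q)$ counts as a failure.

A set $A$ is \emph{$p$-admissible} if $P(A,s)\geq p$ for at least $\ell$ values $s$. We fix $\ell$ such values and call the pairs $(A,s)$ the \emph{witnesses} of $A$. A family of disjoint $p$-admissible sets has at most $1/p$ witnesses in total, since the events $A\times\{s\}$ are disjoint. A partition is $p$-admissible if all its classes are. For $0<p\leq p_\ell$, let $R_p(P)$ be the largest number of classes in a $p$-admissible contiguous partition.

\subsection{Problem Formulation}
The result that we strengthen is the following.

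\begin{theorem}[{\cite[Lemma~4.3 and Thm.~4.5]{rt}}]
\label{thm:rt}
Let $0<p\leq p_\ell$ and $m=\min\{M,\frac1{\ell p},\frac1p\sum_{i\geq\ell}p_i\}$. A $p$-admissible partition has at most $m$ classes. If a CA gives the same such partition to all owners, and $m\ell(1-p)^N\leq\delta$, then the post-linkage dataset obeys $(\ell,t\delta)$-diversity.
\end{theorem}

Utility is measured in \cite{rt} by the number of classes. The CA attains $R_p(P)$ by the algorithm \textsc{Greedy-Generalize}, which scans $[M]$, closes a class as soon as it is $p$-admissible, and appends any remainder to the last class.

A \emph{local mechanism} is a possibly randomized map from datasets of size $N$ to partitions of $[M]$. Every owner applies it to its own dataset, with independent random coins. It is \emph{contiguous} if all its outputs are. We write $\kappa$ for the number of classes in one output. We seek a local mechanism that satisfies the conclusion of Theorem~\ref{thm:rt} and makes $\kappa$ as large as possible relative to $R_p(P)$.

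\section{Degradation of Empirical Greedy Generalization Upon Linkage}
\label{sec:plug}
Accurate estimation of $P$ is not by itself enough.

\begin{proposition}
Let $M=|\cS|=2\ell+1$ and $0<p<1/M$. Suppose that two owners with independent datasets run \textsc{Greedy-Generalize} on their empirical distributions. There is a fixed $P$ with $p_\ell>p$ for which $\Pr[\,|\cL(\ell+1)|=1\,]\to1/2$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Take $\cS=[M]$, $P(1,1)=p$, and $P(q,q)=\frac{1-p}{2\ell}>p$ for $q\geq2$. With probability tending to $1$, every $q\geq2$ has frequency at least $p$ in both datasets. Each owner then makes exactly one cut. It is at $\ell$ if the frequency of $q=1$ is at least $p$, and at $\ell+1$ otherwise. By the central limit theorem, the owners' cuts differ with probability tending to $1/2$. If they differ, $\cL(\ell+1)=\{\ell+1\}$. If they agree, $|\cL(\ell+1)|\geq\ell$.
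\end{proof}

The greedy rule fails because additional evidence can \emph{move} a cut. Under the rule of the next section, additional evidence can only \emph{add} cuts.

\section{Linkage-Robustness via Monotone Cuts}
\label{sec:mech}
\subsection{A Local Mechanism for $(\ell,\delta)$-Diversity}
Consider the binary tree with root $[M]$ in which a node $[a:b]$, $a<b$, has \emph{midpoint} $c=\lfloor(a+b)/2\rfloor$ and children $[a:c]$ and $[c+1:b]$. Its depth is $\lceil\log_2M\rceil$. A set $\cG$ of nodes is \emph{closed} if it contains all ancestors of its members. For such a set, let $\Pi(\cG)$ be the contiguous partition whose cuts are the midpoints of the nodes that have \emph{both} children in $\cG$. Put
\[
L:=\ln(2N/\delta)>1,\qquad \tau:=eL.
\]
We say that $A\subseteq[M]$ is \emph{well-observed} by owner $j$ if $n_j(A,s)\geq\tau$ for at least $\ell$ values $s$. Supersets of well-observed sets are well-observed, so the well-observed nodes form a closed set.

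Algorithm~\ref{alg:cut} is our mechanism. It is deterministic and uses neither $P$ nor $p$. By summing counts up the tree, it runs in time $O(N+M|\cS|)$.

\begin{algorithm}[h]
\caption{The mechanism run by owner $j$}
\label{alg:cut}
\begin{algorithmic}[1]
\Procedure{Monotone-Generalize}{$\ell,\delta$}
\State Find the set $\cG_j$ of well-observed nodes.
\State Set $\Pi_j\gets\Pi(\cG_j)$.
\State Release $\Pi_j$ and the counts $n_j(A,s)$, $A\in\Pi_j$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas.

\begin{lemma}
\label{lem:tree}
Let $\cG$ and $\cG'$ be closed sets of nodes.
\begin{enumerate}
\item[(a)] If $\cG\subseteq\cG'$, then $\Pi(\cG')$ refines $\Pi(\cG)$.
\item[(b)] If $\cG\neq\emptyset$, then every inclusion-minimal member of $\cG$ lies within a class of $\Pi(\cG)$, and every class contains exactly one of them.
\end{enumerate}
\end{lemma}
\begin{proof}
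For (a), every cut of $\Pi(\cG)$ is a cut of $\Pi(\cG')$. We prove (b) by induction on the size of the tree. If neither child of the root is in $\cG$, the root is both the only class and the only member. If both children are in $\cG$, the partition is the union of the partitions obtained in the two subtrees. If exactly one child is in $\cG$, the other contains no member of $\cG$ and no cut. It is therefore appended to the adjacent class of the first child's partition. In the last two cases, the induction hypothesis gives the claim.
\end{proof}

By part (b), a single release is $\ell$-diverse with certainty whenever the raw dataset contains $\ell$ distinct values.

\begin{lemma}
\label{lem:obs}
Fix an owner, and let $p_0:=L/N$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/2$, every well-observed node is $p_0$-admissible.
\item[(b)] Let $Np\geq6L$, and fix a family of disjoint $p$-admissible sets. With probability at least $1-\delta$, all of them are well-observed.
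\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the event fails, then some node $v$ and value $s$ satisfy $P(v,s)<p_0$ and $n_j(v,s)\geq\tau$. Passing to an ancestor, we may take $v$ maximal subject to $P(v,s)<p_0$. For each $s$, these maximal nodes are disjoint. Hence the means $\lambda=NP(v,s)$ of all maximal pairs $(v,s)$ sum to at most $N$, and each is less than $L$. By \eqref{eq:chernoff},
\[
\Pr[n_j(v,s)\geq\tau]\leq e^{-\lambda}(\lambda/L)^{\tau}\leq(\lambda/L)\,e^{-L}.
\]
The last step holds because $e^{-\lambda}\lambda^{\tau-1}$ increases on $[0,\tau-1]\supseteq[0,L]$. The sum over all maximal pairs is at most $(N/L)e^{-L}\leq\delta/2$.

(b) The count of a witness has mean at least $6L$, and the left side of \eqref{eq:chernoff} decreases in $\lambda$ for $\lambda\geq\tau$. So the count falls below $\tau$ with probability at most $e^{-(6-e\ln6)L}\leq e^{-L}$. There are at most $1/p\leq N$ witnesses, and $Ne^{-L}\leq\delta$.
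\end{proof}

\subsection{Degradation of $(\ell,\delta)$-Diversity Upon Linkage}
We can now prove the composition theorem.

\begin{theorem}
\label{thm:comp}
Let $P$ be any distribution with $2\ell(1-p_\ell)^N\leq\delta$, and let each owner run \textsc{Monotone-Generalize}. For every $t\geq1$ and every joint law of the $t$ datasets, the post-linkage dataset obeys $(\ell,t\delta)$-diversity.
\end{theorem}
\begin{proof}
Let $\cG^*$ be the closed set of $p_0$-admissible nodes, and let $\Pi^*=\Pi(\cG^*)$. These depend only on $P$.

If $\cG^*\neq\emptyset$, then $\Pi^*$ is $p_0$-admissible by Lemma~\ref{lem:tree}(b). The probability that a given dataset has no record of some witness of $\Pi^*$ is then at most
\[
p_0^{-1}(1-p_0)^N\leq(N/L)e^{-L}\leq\delta/2.
\]
If $\cG^*=\emptyset$, then $\Pi^*=\{[M]\}$, and we form its witnesses from the $\ell$ likeliest values. The same probability is now at most $\ell(1-p_\ell)^N\leq\delta/2$.

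Combine this with Lemma~\ref{lem:obs}(a) and take a union bound over the owners. With probability at least $1-t\delta$, every owner $j$ has $\cG_j\subseteq\cG^*$ and holds a record of every witness of $\Pi^*$. On this event, Lemma~\ref{lem:tree}(a) gives $\Pi_j(q)\supseteq\Pi^*(q)$ for all $j$ and $q$. Thus $\cL(q)$ contains the $\ell$ witness values of $\Pi^*(q)$.
\end{proof}

\begin{remark}
Since $p\leq p_\ell$, the condition $m\ell(1-p)^N\leq\delta$ of Theorem~\ref{thm:rt} implies our hypothesis whenever $m\geq2$. If $m<2$, the CA can only use the partition $\{[M]\}$, for which no CA is needed. Removing the CA therefore costs no samples as far as anonymity is concerned.
\end{remark}

\subsection{Utility of the Mechanism}
We next compare our mechanism with the best contiguous partition, whose classes need not be aligned with the tree.

\begin{theorem}
\label{thm:util}
Let $p\leq p_\ell$ satisfy $Np\geq6L$, let $1\leq R\leq R_p(P)$, and put $\Lambda=\log_2(8M/R)$. With probability at least $1-\delta$, the output of \textsc{Monotone-Generalize} satisfies
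\[
\kappa\log_2\frac{8M}{\kappa}\geq R,
\quad\text{and hence}\quad
\kappa\geq\frac{R}{\Lambda+\log_2(2\Lambda)}.
\]
\end{theorem}
\begin{proof}
Fix $R$ disjoint $p$-admissible intervals. By Lemma~\ref{lem:obs}(b), we may assume that all are well-observed. Map each interval to the smallest node that contains it, which belongs to $\cG_j$. A singleton is mapped to itself, and a longer interval contains the midpoint of its image. So the map is injective, and $|\cG_j|\geq R$.

By Lemma~\ref{lem:tree}(b), $\cG_j$ has $\kappa$ minimal members. Its members at depth $i$ are disjoint and each contains a minimal member, so there are at most $\min\{2^i,\kappa\}$ of them. Let $h=\lceil\log_2M\rceil$, and write $\log_2\kappa=a+f$ with $a$ an integer and $f\in[0,1)$. Since $2^{1-f}\leq2-f$,
\[
R\leq2^{a+1}+\kappa(h-a)\leq\kappa(h+2-\log_2\kappa)\leq\kappa\log_2\frac{8M}{\kappa}.
\]
Thus $x=R/\kappa$ satisfies $x\leq\Lambda+\log_2x$. As $\Lambda\geq3$ and $\log_2x\leq x/2$ for $x\geq4$, we have $x\leq2\Lambda$. Therefore $x\leq\Lambda+\log_2(2\Lambda)$.
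\end{proof}

\begin{remark}
The condition $Np\geq6L$ holds once $N\geq\frac{10}{p}\ln\frac{12}{p\delta}$. Indeed, with $x=Np/6$, we then have $L=\ln x+\ln\frac{12}{p\delta}\leq x/e+3x/5\leq x$. This sample size does not depend on $M$ or $|\cS|$. It has the same order as that of Theorem~\ref{thm:rt} when $m=1/(\ell p)$.
\end{remark}

For product distributions, \cite[Lemma~4.7]{rt} gives the CA the lower bound $\lfloor\theta p_\ell/p\rfloor$, where $\theta=M\min_q\sum_sP(q,s)$. We recover this up to a constant.

\begin{corollary}
Suppose that $P$ is a product distribution and $Np\geq6L$. With probability at least $1-\delta$, we have $\kappa\geq\min\{M/2,\ \theta p_\ell/(4p)\}$.
\end{corollary}
\begin{proof}
We may assume that the bound exceeds $1$. Take the largest $i$ with $2^i\leq\min\{M,\theta p_\ell/(2p)\}$. Each of the $2^i$ nodes at depth $i$ has at least $\lfloor M/2^i\rfloor\geq M/2^{i+1}$ elements, so it is $p$-admissible. Lemmas~\ref{lem:obs}(b) and~\ref{lem:tree}(b) give $\kappa\geq2^i$.
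\end{proof}

\section{Worst-Case Utility of Local Mechanisms}
\label{sec:conv}
Call a local mechanism \emph{$(\ell,\delta,p)$-robust} if, for every $P$ with $p_\ell\geq p$ and every $t\geq1$, the linkage of $t$ independent datasets obeys $(\ell,t\delta)$-diversity. \textsc{Monotone-Generalize} is robust when $Np\geq6L$. Indeed, we then have $\ell\leq1/p\leq N$, so $2\ell(1-p_\ell)^N\leq2Ne^{-L}=\delta$. The following converse holds for every sample size.

\begin{theorem}
\label{thm:conv}
Let $k,r\geq1$ be integers and $R=kr$. Suppose that $M\geq2^{r+2}R$, $p\leq1/(4R\ell)$, and $\delta<1/4$. Fix any $N$ and any $(\ell,\delta,p)$-robust local mechanism.
\begin{enumerate}
\item[(a)] If the mechanism is contiguous and $|\cS|\geq(\ell-1)(R+1)$, there is a $P$ with $R_p(P)\geq R$ such that, for all $z>0$,
\[
\Pr[\kappa\geq k+z]\leq\delta+5R\sqrt{\delta}/z.
\]
\item[(b)] If $|\cS|\geq(\ell-1)M$, then even without contiguity there is a $P$ with $R_p(P)\geq R$ such that, for all $z>0$,
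\[
\Pr[\kappa\geq3k+z]\leq\delta+64R\delta\ln(8R)/z.
\]
\end{enumerate}
\end{theorem}

The proof uses two continuous maps. The first takes a proposed partition and returns a distribution under which one of its classes is empty. The second takes a distribution and returns the partition formed by the separations that the mechanism makes often. A fixed point of their composition would contradict robustness, unless the mechanism makes few separations.

\subsection{A Topological Lemma}
We use two classical facts.
\begin{enumerate}
\item[(T1)] (Nerve theorem \cite[Sec.~10]{bjorner}.) A finite union of convex polytopes is homotopy equivalent to its nerve, the simplicial complex of subfamilies that have a common point.
\item[(T2)] (Lefschetz \cite[Sec.~2.C]{hatcher}.) Every continuous map from a contractible compact polyhedron to itself has a fixed point.
\end{enumerate}

Let $V$ be a finite set and let $g,d\geq1$ be integers. Consider the partitions of $V$ with between $g+1$ and $g+d$ classes. Let $K$ be the set of probability distributions on these partitions whose support is a chain under refinement. It is a simplicial complex of dimension at most $d-1$. Define $\widehat K$ in the same way, but allow also the trivial partition $\{V\}$. Then $\widehat K$ is the cone over $K$, so it is contractible and has dimension at most $d$.

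\begin{lemma}
\label{lem:top}
There is a continuous map $\Phi:\widehat K\to\Delta(V)$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\Phi(y)\|_\infty\leq(1+1/g)^d/|V|$ for all $y\in\widehat K$.
\item[(ii)] For $y\in K$, the distribution $\Phi(y)$ gives zero mass to some class of the finest partition in the support of $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_j=(1+1/g)^j/|V|$ and $X_j=\{\mu\in\Delta(V):\|\mu\|_\infty\leq D_j\}$. For a set $B\subseteq V$ and a partition $\pi$, put
\[
Z_j(B)=\{\mu\in X_j:\mu(B)=0\},\qquad Z_j(\pi)=\bigcup_{B\in\pi}Z_j(B).
\]
Each $Z_j(B)$ is a convex polytope, possibly empty. The set $Z_j(\pi)$ grows when $j$ increases or $\pi$ is refined.

We define $\Phi$ on $K$ by induction on $j=1,\ldots,d$, so that each closed simplex $\sigma$ with $j$ vertices and finest vertex $\pi$ is mapped into $Z_j(\pi)$. This gives (i) and (ii) on $K$. The boundary of $\sigma$ is a $(j-2)$-sphere, empty if $j=1$, and it is already mapped into $Z_{j-1}(\pi)$. We must extend this map over $\sigma$ inside $Z_j(\pi)$. The vertices of $\sigma$ form a chain, so $\pi$ has $b\geq g+j$ classes. Let $B$ be a smallest one.

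\emph{Case 1: $D_{j-1}|B|\leq1/(g+1)$.} Every $\mu\in X_{j-1}$ has $\mu(B)\leq1/(g+1)$. Let $\mu|_B$ be the vector that equals $\mu$ on $B$ and $0$ elsewhere, and set
\[
\mu_u=\frac{\mu-u\,\mu|_B}{1-u\,\mu(B)},\qquad u\in[0,1].
\]
No coordinate grows by a factor larger than $1+1/g$. In particular, zero coordinates remain zero. Hence this homotopy moves $Z_{j-1}(\pi)$ into $Z_j(B)$ without leaving $Z_j(\pi)$. The set $Z_j(B)$ is convex. It is also nonempty, since it contains $\mu_1$ when $\mu$ is uniform. So the extension exists.

\emph{Case 2: $D_{j-1}|B|>1/(g+1)$.} Now $D_j|B'|>1/g$ for every class $B'$ of $\pi$. Thus the uniform distribution on the union of any $g$ classes lies in $X_j$. It follows that any $b-g$ of the $b$ polytopes $Z_j(B')$ have a common point. Their nerve therefore contains the full $(b-g-1)$-skeleton of the simplex on $b$ vertices, and so it is nonempty and $(b-g-2)$-connected. By (T1), the same holds for $Z_j(\pi)$. Since $j-2\leq b-g-2$, the extension exists.

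Finally, send the apex of $\widehat K$ to the uniform distribution and extend linearly along the segments of the cone. Property (i) is preserved because $X_d$ is convex.
\end{proof}

Two observations will supply the continuity of the second map.
\begin{enumerate}
\item[(C1)] For fixed $N$, the probability that a local mechanism outputs a given partition is a polynomial in $P$.
\item[(C2)] Suppose that a partition $\pi_y(u)$ is determined by which of finitely many continuous functions $f_e(y)$ exceed $u$, and that it coarsens as $u$ grows. Let $U$ be uniform on $[\gamma,2\gamma]$, where $\gamma>0$. Then the law of $\pi_y(U)$ is supported on a chain. It is continuous in $y$, because
\[
\Pr[\pi_y(U)\neq\pi_{y'}(U)]\leq\sum_e|f_e(y)-f_e(y')|/\gamma.
\]
\end{enumerate}

\subsection{Contiguous Equivalence Classes}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
\emph{Step 1: a family of distributions.} Split $[M]$ into consecutive intervals $V_1,\ldots,V_k$, each of size at least $r2^{r+2}$. Apply Lemma~\ref{lem:top} to each $V_i$ with $g=1$ and $d=r+1$. This gives complexes $K_i\subseteq\widehat K_i$ and maps $\Phi_i$ with $\|\Phi_i\|_\infty\leq1/(2r)$.

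For $y\in Y:=\prod_i\widehat K_i$, give each $q\in V_i$ the weight $r\,\Phi_i(y_i)(q)$. For $c\in[0:M]$, let $F_y(c)$ be the total weight of $[c]$. Then $F_y$ rises from $0$ to $R$ in steps of size at most $1/2$, and it rises from $(i-1)r$ to $ir$ across $V_i$.

Choose disjoint sets $\cS_0,\ldots,\cS_R\subseteq\cS$ of size $\ell-1$, and let $J_a=[a-\frac12,a+\frac12)$. For $s\in\cS_a$, define
\[
P_y(q,s)=\frac{\operatorname{length}\big([F_y(q-1),F_y(q)]\cap J_a\big)}{R(\ell-1)},
\]
and give all other values probability zero. This is a distribution, and it is continuous in $y$.

There are $0=c_0<c_1<\cdots<c_R=M$ with $|F_y(c_a)-a|\leq1/4$. In the interval $[c_{a-1}+1:c_a]$, each of the $2(\ell-1)\geq\ell$ values in $\cS_{a-1}\cup\cS_a$ has probability at least $1/(4R(\ell-1))>p$. Hence $p_\ell>p$ and $R_p(P_y)\geq R$ for every $y$.

\emph{Step 2: consequences of robustness.} Say that $c$ lies in \emph{zone} $a$ if $F_y(c)\in J_a$. In that case, records with $q\leq c$ have values in $\cS_0\cup\cdots\cup\cS_a$, and records with $q>c$ have values in $\cS_a\cup\cdots\cup\cS_R$.

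Suppose that $c<c'$ lie in zone $a$, that one owner cuts at $c$, and that another cuts at $c'$. Then $\cL(c+1)\subseteq\cS_a$, so diversity fails. With $\gamma:=\sqrt{2\delta}$, robustness for $t=2$ gives, for two independent runs,
\begin{equation}
\label{eq:pair}
\Pr[\text{the runs have distinct cuts in a common zone}]\leq\gamma^2.
\end{equation}
Similarly, robustness for $t=1$ shows that the following event $E$ has probability at least $1-\delta$: a single run has at most one cut in each zone, and none in zones $0$ and $R$.

Let $w_y(c)$ be the probability of a cut at $c\in[M-1]$. By \eqref{eq:pair}, each zone contains at most one $c$ with $w_y(c)>\gamma$.

\emph{Step 3: the fixed point.} By (C1), the functions
\[
f_c(y)=w_y(c)\cdot\min\{1,\ 2\operatorname{dist}(F_y(c),r\mathbb{Z})\}
\]
are continuous. For $u\in[\gamma,2\gamma]$, let $\pi_{y,i}(u)$ be the partition of $V_i$ with cuts at those $c$ for which $f_c(y)>u$. These cuts lie in distinct zones, and their $F_y$-values are strictly between $(i-1)r$ and $ir$. So there are at most $r+1$ cuts, and every class of $\pi_{y,i}(u)$ has positive mass under $\Phi_i(y_i)$.

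Let $\Psi_i(y)\in\widehat K_i$ be the law of $\pi_{y,i}(U)$. By (C2) and (T2), the map $(\Psi_1,\ldots,\Psi_k):Y\to Y$ has a fixed point $y$. If $y_i$ were in $K_i$, Lemma~\ref{lem:top}(ii) would give a class of zero mass, which is impossible. Hence the support of each $y_i$ contains the trivial partition. Also, $f_c$ vanishes at the boundaries between the $V_i$. It follows that $f_c(y)\leq2\gamma$ for all $c$. We take $P=P_y$.

\emph{Step 4: counting the cuts.} Consider a zone $a$ that is not a multiple of $r$. Every $c$ in it has $w_y(c)=f_c(y)\leq2\gamma$. Let $\alpha_c\leq2\gamma$ be the probability that $c$ is the leftmost cut in this zone, and let $\alpha=\sum_c\alpha_c$. By \eqref{eq:pair},
\[
\gamma^2\geq\alpha^2-\sum_c\alpha_c^2\geq\alpha^2-2\gamma\alpha,
\]
so $\alpha\leq3\gamma$. The number $W$ of such zones that contain a cut therefore has mean at most $3\gamma R\leq5R\sqrt\delta$. On the event $E$, the other zones contain at most $k-1$ cuts, so $\kappa\leq k+W$. Markov's inequality completes the proof.
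\end{proof}

\subsection{Arbitrary Equivalence Classes}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Apply Lemma~\ref{lem:top} with $V=[M]$, $g=3k$, and $d=2R-1$. Since $(1+1/g)^d\leq e^{2r/3}\leq2^r$, we have $\|\Phi\|_\infty\leq1/(4R)$.

\emph{Step 1: reducing the support.} Write $v_{(i)}$ for the $i^{\text{th}}$-largest coordinate of a vector $v$. The largest $4R-1$ coordinates of $\Phi(y)$ sum to at most $1-1/(4R)$. Hence $\Phi(y)_{(4R)}\geq\eta:=1/(4RM)$.

Choose a piecewise linear map $\varphi:\widehat K\to\mathbb{R}^M$ within $\eta/4$ of $\Phi$ in the maximum norm. Let $H$ be the set of vectors that have $2R+1$ equal coordinates. It is a finite union of subspaces of codimension $2R$. As $\dim\widehat K<2R$, the difference set $H-\varphi(\widehat K)$ has measure zero. After adding a small constant vector to $\varphi$, we may therefore assume that $\varphi$ avoids $H$ and that $\|\varphi-\Phi\|_\infty<\eta/2$. Then $\varphi_{(2R)}>\varphi_{(4R)}>\eta/2$ everywhere, and
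\[
x_q(y)=\min\left\{1,\ \frac{(\varphi(y)_q-\varphi(y)_{(4R)})^+}{\varphi(y)_{(2R)}-\varphi(y)_{(4R)}}\right\}
\]
is continuous. At least $2R$ of the numbers $x_q(y)$ equal $1$, and the set $T_y=\{q:x_q(y)>0\}$ has fewer than $4R$ elements. Moreover, $\Phi(y)$ is positive on $T_y$, since $\varphi(y)_q>\eta/2$ there.

\emph{Step 2: a family of distributions.} Choose disjoint sets $\cS_q\subseteq\cS$, $q\in[M]$, of size $\ell-1$. Let
\[
P_y(q,s)=\frac{x_q(y)}{(\ell-1)\sum_{q'}x_{q'}(y)}\quad\text{for }s\in\cS_q,
\]
and let $P_y(q,s)=0$ otherwise. If $x_q(y)=1$, these probabilities exceed $p$. An interval containing two such $q$ is thus $p$-admissible. Hence $p_\ell>p$ and $R_p(P_y)\geq R$.

\emph{Step 3: a consequence of robustness.} Let $\rho_y(q,q')$ be the probability that the mechanism puts $q$ and $q'$ in different classes. It obeys the triangle inequality, and it is continuous in $y$ by (C1). Set $\gamma=4\delta\ln(8R)$. We claim that every $q\in[M]$ is within $\rho_y$-distance $\gamma$ of at least two points of $T_y$.

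Take $t=\lceil1/(4\delta)\rceil$ independent datasets, so that $t\delta<1/2$. A point $q'$ with $\rho_y(q,q')>\gamma$ is separated from $q$ by some owner, except with probability at most $e^{-\gamma t}\leq1/(8R)$. When it is separated, $\cL(q)\cap\cS_{q'}=\emptyset$. So, with probability greater than $1/2$,
\[
\cL(q)\subseteq\bigcup\{\cS_{q'}:\ q'\in T_y,\ \rho_y(q,q')\leq\gamma\}.
\]
By robustness, $|\cL(q)|\geq\ell$ also holds with probability greater than $1/2$. The union must therefore involve at least two sets, which proves the claim.

\emph{Step 4: the fixed point.} For $u\in[\gamma,2\gamma]$, let $\pi_y(u)$ consist of the connected components of the graph on $[M]$ whose edges are the pairs with $\rho_y\leq u$. By the claim, each class contains two points of $T_y$. So there are at most $2R-1\leq g+d$ classes, and each has positive mass under $\Phi(y)$.

Suppose that $\pi_y(2\gamma)$ had more than $g$ classes for every $y$. By (C2), sending $y$ to the law of $\pi_y(U)$ would define a continuous map $\widehat K\to K$. By (T2), it would have a fixed point in $K$, contradicting Lemma~\ref{lem:top}(ii). Hence some $\pi_y(2\gamma)$ has at most $g=3k$ classes. We take $P=P_y$.

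\emph{Step 5: counting the classes.} Two points of $T_y$ in the same class of $\pi_y(2\gamma)$ are joined by a path with steps of length at most $2\gamma$. Replacing each intermediate vertex by a nearest point of $T_y$ gives steps of length at most $4\gamma$. So there is a forest on $T_y$ with at most $3k$ components, all of whose edges have length at most $4\gamma$.

The number $W$ of its edges that the mechanism separates has mean at most $16R\gamma=64R\delta\ln(8R)$, and at most $3k+W$ classes meet $T_y$. By robustness for $t=1$, every class meets $T_y$ with probability at least $1-\delta$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
The hard distributions may give zero mass to some quasi-identifiers, but this is not essential. They satisfy $p_\ell>p$, so by continuity the robustness inequalities hold for them even if they are only assumed for fully supported $P$. A small perturbation to full support keeps $R_p(P)\geq R$ and changes the law of $\kappa$ arbitrarily little.
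\end{remark}

Together, Theorems~\ref{thm:util} and~\ref{thm:conv} determine the cost of removing the CA.

\begin{corollary}
Let $r\to\infty$, let $k\geq1$ vary arbitrarily, and put $R=kr$. Suppose that $2^{r+2}R\leq M\leq2^{r+4}R$, $|\cS|\geq(\ell-1)M$, $p\leq1/(4R\ell)$, $\delta=o(1/\ln^2M)$, and $Np\geq6L$. Consider the largest number of classes that an $(\ell,\delta,p)$-robust local mechanism can guarantee, with probability at least $1/2$, for every $P$ with $R_p(P)\geq R$. Among contiguous mechanisms, this number is
\[
(1+o(1))\,\frac{R}{\log_2(M/R)},
\]
and \textsc{Monotone-Generalize} attains this value. Among all mechanisms, the number is at most $3+o(1)$ times as large.
\end{corollary}
\begin{proof}
We have $R/\log_2(M/R)=(1+o(1))k$, and Theorem~\ref{thm:util} gives the lower bound. Both $R\sqrt\delta$ and $R\delta\ln(8R)$ are $o(k)$. So we can choose $z=o(k)$ for which both bounds in Theorem~\ref{thm:conv} tend to zero.
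\end{proof}

\section{Numerical Results}
\label{sec:num}
We evaluate our bounds on the hospital example of \cite[Sec.~5]{rt}, which has $M=3000$ and $50$ equally likely diseases. Let $\ell=10$, $\delta=0.01$, and $p=2\times10^{-4}$. The CA then asks for about $6.6\times10^4$ samples.

The anonymity guarantee of Theorem~\ref{thm:comp} holds for every $N\geq377$, because the mechanism coarsens its output automatically when samples are scarce. The utility guarantee at level $p$ applies at $N=5.6\times10^5$. If the quasi-identifiers are uniform and independent of the disease, the CA forms $100$ classes of size $30$. Our mechanism forms at least $64$ with probability $0.99$, since all nodes at depth $6$ are $p$-admissible. For an arbitrary $P$ with $R_p(P)=100$, Theorem~\ref{thm:util} guarantees $9$ classes.

\section{Conclusions}
\label{sec:concl}
We showed that the composition theorem for $(\ell,\delta)$-diversity needs neither a central agency nor knowledge of the distribution. A deterministic rule, applied by each owner to its own data, gives the same $(\ell,t\delta)$ guarantee. This answers the question raised in \cite{rt} and supplies the dataset-dependent mechanism conjectured there. In the worst case, the number of contiguous classes falls by a factor of $(1+o(1))\log_2(M/R)$, and no amount of data avoids this loss.

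Our converse assumes a small $\delta$, a sufficiently large sensitive alphabet, and owners who share no randomness. It would be interesting to know how much utility a public random seed can recover, as in replicable learning \cite{ilps}, and what the optimal loss is when $|\cS|$ is bounded. Correlation among the records within one dataset also remains to be treated.

\begin{thebibliography}{11}
\bibitem{bjorner} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}, Vol.~2. Elsevier, 1995.
\bibitem{cmy} Z.~Chase, S.~Moran, and A.~Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
\bibitem{dixon} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
\bibitem{fung} B.~C.~M.~Fung, K.~Wang, and P.~S.~Yu. Top-down specialization for information and privacy preservation. In \emph{Proc.\ ICDE}, 2005.
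\bibitem{ganta} S.~R.~Ganta, S.~P.~Kasiviswanathan, and A.~Smith. Composition attacks and auxiliary information in data privacy. In \emph{Proc.\ KDD}, 2008. arXiv:0803.0032.
\bibitem{hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{Proc.\ STOC}, 2022.
\bibitem{mondrian} K.~LeFevre, D.~J.~DeWitt, and R.~Ramakrishnan. Mondrian multidimensional $k$-anonymity. In \emph{Proc.\ ICDE}, 2006.
\bibitem{ldiv} A.~Machanavajjhala, D.~Kifer, J.~Gehrke, and M.~Venkitasubramaniam. $\ell$-diversity: Privacy beyond $k$-anonymity. \emph{ACM Trans.\ Knowl.\ Discov.\ Data} 1(1), 2007.
\bibitem{rt} V.~A.~Rameshwar and A.~Tandon. $(\ell,\delta)$-Diversity: Linkage-robustness via a composition theorem. arXiv:2506.18405, 2025.
\bibitem{sattar} A.~H.~M.~S.~Sattar, J.~Li, J.~Liu, R.~Heatherly, and B.~Malin. A probabilistic approach to mitigate composition attacks on privacy in non-coordinated environments. \emph{Knowledge-Based Systems} 67, 2014.
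\end{thebibliography}

\end{document}
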